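# A Direct Proof That Decision Queries Are EVOI-Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a finite decision problem may question its user before it acts, and a question is judged by its Expected Value of Information (EVOI). Cohn, Singh, and Durfee (2014) proved that no query with $k$ responses beats the best query of the form "which of these $k$ decisions is best?" They also proved that, for $n$ adaptive queries, it suffices to ask which of $k$ *sets* of decisions contains the best one. We prove each statement, in full generality, with a one-line chain of inequalities. An agent that can observe only $m$ outcomes always acts from a shortlist of $m$ decisions. It therefore cannot do better than to fix the best such shortlist and ask the user to identify its best member.

## 1 Introduction

An agent working for a user is often unsure what the user wants. A travel assistant, for instance, might have hundreds of itineraries available but time for only one question with three possible answers. The question could concern price, timing, or anything else, and the answer could be noisy, so there are infinitely many candidates. A set of queries is *EVOI-sufficient* if, in every finite decision problem, it contains a query as valuable as any of these candidates.

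Cohn et al. (2014) showed that decision queries are EVOI-sufficient when one query is asked (the myopic setting), and that decision-set queries are EVOI-sufficient when several are asked (the nonmyopic setting). Their argument starts from an arbitrary query and improves it by analyzing the posteriors it induces.

In this paper we start from the decisions instead. Whatever the travel assistant asks, its plan names at most three itineraries, one per answer, and the itinerary it books is no better than the user's favorite among those three. Asking for that favorite meets the bound. The same observation settles both settings.

## 2 Related Work

The two sufficiency theorems are due to Cohn et al., and the ingredients used here are classical. Our contribution is a proof that needs nothing beyond those ingredients. We compare it with earlier work in three respects.

**Proofs of EVOI-sufficiency.** The only earlier proof of both theorems that we know of is the original one. For a single query, it partitions the parameter space according to how the decisions are ranked, conditions on both the cell and the response, bounds the resulting double sum, and regroups the cells. For trees, it combines that result with two lemmas translating between trees and $k^n$-response queries. We use no partition, double conditioning, or translation. We do keep the nested splitting of a list of decisions from their Lemma 2, and we verify it directly.

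**Choice queries and recommendation sets.** The closest other work is by Viappiani and Boutilier (2010, 2020). Their noiseless *expected utility of selection* is the objective in Equation (2) below, and they show that a set maximizing it is optimal among choice queries, which are our decision queries. Their method replaces the items in a query by the posterior-optimal items. The last inequality in our chain, that the agent can always adopt the user's selection, is also part of their analysis. Our chain needs no replacement step and compares against all queries at once. Zhang et al. (2017) develop the restriction to such queries for Markov decision processes, where the decisions are policies.

**Decision rules and quantization.** Equation (1) is the standard equivalence of the extensive and normal forms of Bayesian analysis (Raiffa and Schlaifer, 1961). Our pointwise bound is the nearest-neighbor principle of quantization: given the codebook, the best encoder selects the best codeword (Lloyd, 1982; Gersho and Gray, 1992). The same principle appears in common-interest signaling games (Jäger et al., 2011).

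## 3 Problem Formulation

We use the model of Cohn et al. Throughout, $k\ge2$, $n\ge1$, and $[k]=\{1,\dots,k\}$.

### 3.1 Decision Making under Uncertainty

An unknown parameter $\omega$ has an arbitrary distribution $\psi$ on a space $\Omega$. The agent chooses from a finite nonempty set $U$, and decision $u$ has value $V^u_\omega$. As usual, each $V^u_\omega$ is integrable, so that EVOI is defined. Without querying, the agent obtains $V^*_\psi=\max_u\mathbb E[V^u_\omega]$.

### 3.2 $k$-Response Query Forms

**General queries ($Q_k$).** A query is given by arbitrary response probabilities $\Pr(q=j\mid\omega)$ for $j\in[k]$.

**Decision queries ($D_k$).** The query lists decisions $u_1,\dots,u_k$. The response is an index $j$ maximizing $V^{u_j}_\omega$.

**Decision-set queries ($H_k$).** The query lists nonempty sets $U_1,\dots,U_k\subseteq U$. The response is an index $j$ maximizing $\max_{u\in U_j}V^u_\omega$.

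In the last two forms, ties go to the smallest index.

A depth-$n$ *query tree* specifies which query to ask after each string of fewer than $n$ responses. We write $M_n(Q)$ for the set of such trees whose queries lie in $Q$. A single query is a tree of depth one.

### 3.3 The Value of Querying

Let $X=X(\mu)\in[k]^n$ be the random response string of a tree $\mu$. Expectations are over both $\omega$ and $X$. After seeing $X$, the agent takes a decision of highest posterior expected value, so by definition

$$V^*_{\psi|\mu}=\sum_x\Pr(X=x)\max_{u}\mathbb E[V^u_\omega\mid X=x],\qquad \mathrm{EVOI}(\mu,\psi)=V^*_{\psi|\mu}-V^*_\psi .$$

Strings of probability zero contribute zero. The term for $x$ equals $\max_u\mathbb E[V^u_\omega\mathbf 1\{X=x\}]$. Maximizing each term separately amounts to choosing a list $(u_x)$ with one decision per string, so

$$V^*_{\psi|\mu}=\max_{(u_x)}\mathbb E\big[V^{u_{X(\mu)}}_\omega\big]. \tag{1}$$

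## 4 Summary of Theoretical Results

Define

$$B_m=\max_{u_1,\dots,u_m\in U}\mathbb E\Big[\max_{i}V^{u_i}_\omega\Big], \tag{2}$$

and call a maximizing list a *best shortlist* of length $m$. One exists because $U$ is finite. Replacing a repeated entry by an unused decision cannot lower the objective, so the entries can be taken distinct whenever $m\le|U|$. We prove the following.

1. (*One query.*) The highest EVOI of a $k$-response query is $B_k-V^*_\psi$, and a decision query attains it (Section 5).
2. (*Several queries.*) The highest EVOI of a depth-$n$ tree is $B_{k^n}-V^*_\psi$, and a tree of decision-set queries attains it (Section 6.1).
3. (*Sets are needed.*) Trees of decision queries can fall short whenever $n\ge2$ (Section 6.2).

The first two are the main results. The third is included so that all three theorems of Cohn et al. are covered.

## 5 Myopic $k$-Response Query Selection

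We show that asking about a best shortlist is optimal.

**Theorem 1.** *(Decision queries suffice for a single query.)*

*In every finite decision problem and under every prior $\psi$,*

$$\sup_{q\in Q_k}\mathrm{EVOI}(q,\psi)=\max_{q\in D_k}\mathrm{EVOI}(q,\psi)=B_k-V^*_\psi .$$

*Proof.* Let $q^*$ be the decision query over a best shortlist $b_1,\dots,b_k$. For every $q\in Q_k$,

$$V^*_{\psi|q}\;=\;\max_{(u_j)}\mathbb E\big[V^{u_{X(q)}}_\omega\big]\;\le\;B_k\;=\;\mathbb E\big[V^{b_{X(q^*)}}_\omega\big]\;\le\;V^*_{\psi|q^*}.$$

The first and last steps follow from (1). The second holds because $V^{u_{X(q)}}_\omega\le\max_jV^{u_j}_\omega$ whatever the response. The third holds because the response to $q^*$ selects a best $b_j$.

Thus $q^*\in D_k\subseteq Q_k$ is optimal in $Q_k$, and taking $q=q^*$ gives $V^*_{\psi|q^*}=B_k$. Subtracting $V^*_\psi$ finishes the proof. □

## 6 Nonmyopic $k$-Response Query Selection

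### 6.1 Decision-Set Queries

For trees, the shortlist has one entry per leaf, and each query asks which branch leads to the best entry. The proof does not use Theorem 1, and contains it as the case $n=1$, where the queried sets are singletons.

**Theorem 2.** *(Decision-set queries suffice for query trees.)*

*In every finite decision problem and under every prior $\psi$,*

$$\sup_{\mu\in M_n(Q_k)}\mathrm{EVOI}(\mu,\psi)=\max_{\mu\in M_n(H_k)}\mathrm{EVOI}(\mu,\psi)=B_{k^n}-V^*_\psi .$$

*Proof.* Index a best shortlist of length $k^n$ as $(b_x)_{x\in[k]^n}$, and put $U_s=\{b_x: x\text{ begins with }s\}$. Let $\mu^*$ be the tree that, after response string $s$, asks the decision-set query over $U_{s1},\dots,U_{sk}$.

These sets have union $U_s$, so the response selects one whose best value under $\omega$ equals that of $U_s$. The best value is thus preserved from the whole shortlist down to the final singleton, giving $V^{b_{X(\mu^*)}}_\omega=\max_xV^{b_x}_\omega$. For every $\mu\in M_n(Q_k)$, Equation (1) and the same pointwise bound as before yield

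$$V^*_{\psi|\mu}\;=\;\max_{(u_x)}\mathbb E\big[V^{u_{X(\mu)}}_\omega\big]\;\le\;B_{k^n}\;=\;\mathbb E\big[V^{b_{X(\mu^*)}}_\omega\big]\;\le\;V^*_{\psi|\mu^*}.$$

Thus $\mu^*\in M_n(H_k)\subseteq M_n(Q_k)$ is optimal, and taking $\mu=\mu^*$ gives its value. □

### 6.2 Decision Queries

Cohn et al. show, for $k=n=2$, that decision queries can eliminate candidates too slowly. Their idea extends to all $k$ and $n\ge 2$.

**Theorem 3.** *(Decision queries do not suffice for query trees.)*

*For all $k,n\ge2$, some finite decision problem and prior $\psi$ satisfy*

$$\max_{\mu\in M_n(D_k)}\mathrm{EVOI}(\mu,\psi)<\sup_{\mu\in M_n(Q_k)}\mathrm{EVOI}(\mu,\psi).$$

*Proof.* Let $\Omega=U$ have $k^n$ elements, let $\psi$ be uniform, and let $V^u_\omega=\mathbf 1\{u=\omega\}$. Then $B_{k^n}=1$, so by Theorem 2 some tree has value $1$.

Now let $\mu\in M_n(D_k)$. By the tie convention, a decision query gets response $1$ unless $\omega$ is listed in one of positions $2,\dots,k$. Hence all but at most $n(k-1)$ parameters follow the path $11\cdots1$. Responses are deterministic, so at most $1+n(k-1)$ leaves are reached. The decision taken at each leaf is correct for only one parameter. Therefore

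$$V^*_{\psi|\mu}\le\frac{1+n(k-1)}{k^n}<1,$$

where the strict inequality follows by expanding $(1+(k-1))^n$. □

## 7 Algorithms and Computational Complexity

The proofs reduce both selection problems to finding a best shortlist, which is the recommendation-set problem of Viappiani and Boutilier (2010). This recovers the computational reduction of Cohn et al.

With $r=\min(k^n,|U|)$, exhaustive search evaluates the objective in (2) on $\binom{|U|}{r}$ sets, always under the prior. The tree need not be built in advance. The agent stores the shortlist in an array of length $k^n$, presents $k$ equal consecutive blocks, and continues within the chosen block. A complete run presents $k^n+\dots+k<2k^n$ entries.

## 8 Discussion

Both sufficiency theorems follow from writing the agent's plan as a list of decisions and bounding the chosen entry by the best entry. The same chain of inequalities exhibits an optimal query or tree and gives its value.

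The argument also shows which assumptions matter. Theorems 1 and 2 hold under any tie-breaking rule, because their proofs track only the best value. Finiteness of $U$ serves only to attain the maxima. For infinite $U$, Equation (1) holds with a supremum, and the construction can be applied to every shortlist, so both theorems hold with suprema in place of maxima.
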